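# When Principal Eigenportfolios Are Long Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many days $T$ of data are needed for a principal eigenportfolio of $N$ stocks to have only positive weights. Suppose that returns are Gaussian and independent over time, that the top eigenvalue of their correlation matrix has a gap of order $N$, and that the loadings on it are bounded below by a positive constant. The transition then occurs at $\sqrt T=W+O(1)$, where $W$ is the expected largest one-day return per unit of beta. In the Gaussian one-factor model with independent noise, the critical window has order $\log N$, and no construction that treats a stock and its negative symmetrically does better. With noise of tail index $\alpha>2$ and a lighter-tailed factor, the critical window of the eigenportfolio has order $N^{1/(\alpha-1)}$. The hierarchical tensor eigenportfolio of Avellaneda, Healy, Papanicolaou, and Papanicolaou breaks this symmetry. With $M$ sectors, it is long only for every data set whose sector factors have correlations above $2/(M-2)$. Under spectral gap and marginal regularity conditions, and with no factor model, a window independent of $N$ suffices whenever an explicit population margin is positive. For fixed windows in the one-factor model with Gaussian noise, we identify its large-$N$ limit as a shrinkage toward inverse-volatility weights.

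**Key words.** eigenportfolios, short positions, tensor decompositions, Gaussian width

**MSC codes.** 62H25, 62P05, 91G10

## 1. Introduction

The portfolio built from the top eigenvector of a correlation matrix of stock returns is widely used as a stand-in for the market (Avellaneda and Lee (2010)). The market holds every stock long, but an estimated eigenvector need not. In this paper we find how much data is needed for the short positions to disappear. The answer depends strongly on how the eigenvector is constructed.

The question comes from Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022). They compare three constructions on S&P500 stocks with a 24-day window: ordinary, or vanilla, principal component analysis (PCA), hierarchical PCA (HPCA), and a new construction based on a tensor of sector returns. By their Table 4, short holdings exceed 3% on 1008, 755, and 433 of 6799 days, respectively. The tensor weights also follow the market betas less closely, and the kurtosis of the tensor residuals is much less sensitive to the window. The authors leave a quantitative explanation as an open problem.

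Their consistency theorem cannot supply one. It controls the eigenvector in Euclidean norm with $N$ and $T$ comparable, while the long-only property involves every coordinate and the backtests have $T\ll N$.

**1.1. Background.** Positivity of the top eigenvector of a given correlation matrix is studied by Boyle (2014), Boyle and N'Diaye (2018), and Boyle et al. (2018), largely through Perron–Frobenius theory. Brennan and Lo (2010) consider the corresponding question for efficient frontiers. HPCA is due to Avellaneda (2020); see also Kakushadze (2015). Kim and Zhou (2026) give a recent empirical study of principal eigenportfolios.

The closest statistical work is on entrywise eigenvector estimates. Koltchinskii and Lounici (2016) and Fan, Wang, and Zhong (2018) give bounds for covariance matrices from which sufficient conditions for correct signs follow. Abbe et al. (2020), Abbe, Fan, and Wang (2022), and Ndaoud (2022) obtain sharp thresholds for sign recovery when the noise is independent across rows. For identical stocks with independent Gaussian noise, the leading term of our threshold agrees with the known threshold for a two-component Gaussian mixture. Our theorem allows general dependence among the residuals, includes the standardization of the data, and locates $\sqrt T$ within a constant.

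Shrinking a top eigenvector toward a constant vector, or toward sector vectors, was proposed by Goldberg, Papanicolaou, and Shkolnik (2022) and Gurdogan and Kercheval (2022). We will see that the tensor construction performs a shrinkage of this kind implicitly. We know of no earlier theory for its weights.

**1.2. Contributions of this paper.** The main results are as follows.

1. For Gaussian returns with a dominant, uniformly positive market mode, we locate the long-only transition of vanilla PCA. The analogous sector conditions give the transition of HPCA (Theorem 2.1). No factor model is assumed.
2. When the stocks carry independent Gaussian noise, we give a finite-sample obstruction for all sign-symmetric constructions (Theorem 2.2). HPCA attains it in the sector model, and vanilla PCA attains it in the one-factor model.
3. In the one-factor model with power-law noise, the critical window is a power of $N$, and we find the limiting probability of being long only (Theorem 2.4).
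4. Under gap and regularity conditions, the tensor eigenportfolio needs only a window independent of $N$ if one population quantity is positive. For Gaussian returns there is a converse when that quantity is negative (Theorem 3.2).
5. For fixed $T$ in the one-factor model with Gaussian noise, we find the limiting weights, leverage, and idiosyncratic risk of all three portfolios (Theorem 3.3).

Section 2 treats vanilla PCA and HPCA, section 3 treats the tensor, and section 4 concludes. The longer proofs are in Appendices A through D.

## 2. Eigenportfolios and their short positions

Let $r_i(t)$ be the return of stock $i\le N$ on day $t\le T$. Write $\mu_i$, $\sigma_i>0$, and $\rho$ for the population means, standard deviations, and correlation matrix. The sample standard deviations and correlation matrix are $h_i$ and $\widehat\rho$.

Let $H\subset\mathbb R^T$ be the space of vectors with zero sum, which has dimension $n=T-1$. Let $y_i\in H$ be the demeaned return series of stock $i$, and put

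$$x_i=y_i/|y_i|,\qquad\text{so that}\qquad \widehat\rho_{ij}=\langle x_i,x_j\rangle. \tag{1}$$

The stocks are divided into a fixed number $M\ge2$ of sectors $I_1,\dots,I_M$. Throughout, $\gamma\in(0,1)$ is a constant, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the operator norm.

The *gap* of a positive semidefinite matrix is the difference of its two largest eigenvalues. We use the Davis–Kahan bound in the following form (Yu, Wang, and Samworth (2015)). If $A$ has gap $g$, then unit top eigenvectors of $A$ and $A'$ with nonnegative inner product are within distance $2^{3/2}\|A-A'\|/g$.

**2.1. Construction of the eigenportfolios.** Each construction produces a vector $u\in\mathbb R^N$, and its portfolio is

$$\pi_i=\frac{u_i/h_i}{\sum_j u_j/h_j}.$$

We call the portfolio *long only* if $u$ is uniquely defined up to scale and all its entries have the same strict sign. All weights are then positive.

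For a set $J$ of stocks, let $X_J$ be the matrix with rows $x_i$, $i\in J$. Let $S_J$ be its top singular value, with left and right singular vectors $U_J$ and $V_J$. Then

$$(U_J)_i=\langle x_i,V_J\rangle/S_J. \tag{2}$$

The *factor* $f_J$ is $\pm V_J$, with the sign chosen so that $\sum_{i\in J}\langle x_i,f_J\rangle/h_i>0$. It is the demeaned, normalized return series of the eigenportfolio of $J$. We abbreviate the subscript $I_k$ to $k$.

The vanilla construction takes $u=U_J$ with $J$ the whole market.

HPCA takes the top eigenvector of the matrix with diagonal blocks $X_kX_k^*$ and off-diagonal blocks $G_{kl}U_kU_l^*$, where $G_{kl}=S_kS_l\langle V_k,V_l\rangle$. The spectrum of this matrix consists of the eigenvalues of $G$ and the nonleading eigenvalues of the diagonal blocks (Avellaneda (2020)). Since $\lambda_1(G)\ge\max_kS_k^2$, the HPCA vector is $(a_kU_k)_{k\le M}$, where $a$ is the top eigenvector of $G$. If all $\langle V_k,V_l\rangle$ are positive, then $a$ is unique and positive by the Perron–Frobenius theorem.

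These constructions make sense for unit vectors in any Hilbert space. Applying them to $x_i^\circ=(r_i-\mu_i)/\sigma_i\in L^2$, with $\sigma_i$ in place of $h_i$, gives their population versions. We mark these with a circle.

**2.2. The critical window for Gaussian returns.** Let $\ell_i=\langle x_i^\circ,f_J^\circ\rangle$ be the correlation of a stock $i\in J$ with the population factor of $J$.

**Condition 2.1.** *The correlation matrix of the stocks in $J$ has gap at least $\gamma N$, and $\ell_i\ge\gamma$ for every $i\in J$.*

Under this condition the population eigenportfolio of $J$ is long only, so any short position is due to estimation. Other eigenvalues may also be of order $N$. Define

$$W(J)=\mathbb E\max_{i\in J}\frac{r_i-\mu_i}{\sigma_i\ell_i}. \tag{3}$$

The denominator is the beta of stock $i$ on the unit-variance factor $f_J^\circ$.

**Theorem 2.1.** *Let the return vectors $r(t)$ be independent, identically distributed, and Gaussian. Consider either of the following cases.*

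*(a) The portfolio is vanilla, the whole market satisfies Condition 2.1, and $W=W(\{1,\dots,N\})$.*

*(b) The portfolio is HPCA, each sector satisfies Condition 2.1, $\langle f_k^\circ,f_l^\circ\rangle\ge\gamma$ for all $k,l$, and $W=\max_kW(I_k)$.*

*For each $\eta>0$ there is $C=C(\gamma,M,\eta)$ such that, for all $N$ and all $T\ge2$,*

$$\mathbb P(\text{long only})\ \begin{cases}\ge1-\eta&\text{if }\sqrt T\ge W+C,\\ \le\eta&\text{if }\sqrt T\le W-C.\end{cases} \tag{4}$$

*Proof.* See Appendix A. ∎

*Remark 2.1 (main idea of Theorem 2.1).* Project the return series of each stock on the factor path and divide by its beta. The factor contributes about $\sqrt T$ to every stock. The residuals contribute a vector with the law of a single day's residuals per unit of beta, and its smallest entry is about $-W$. Formula (2) lets us replace the true factor path by the estimated one, for all stocks at once, at a bounded cost.

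For 500 stocks with all correlations equal to $0.3$, $W^2$ is about $21$. A 24-day window is therefore close to critical for such a market.

**2.3. A barrier for sign-symmetric constructions.** We call a measurable construction $y\mapsto u(y)$ *sign symmetric* if $u(Dy)=\pm Du(y)$ for every diagonal matrix $D$ of signs. We set $u=0$ where the construction is undefined. In words, reversing a stock's returns reverses its entry. Vanilla PCA and HPCA have this property, as do PCA of covariances and PCA of rank correlations.

Suppose that

$$y_i=m_i+\delta_ig_i, \tag{5}$$

where the $g_i$ are independent standard Gaussian vectors in $H$. The paths $m_i\in H$ and the scales $\delta_i>0$ may have any joint law independent of the $g_i$. Put $s_i=|m_i|/\delta_i$.

**Theorem 2.2.** *Assume (5).*

*(a) Every sign-symmetric construction satisfies*

$$\mathbb P(\text{long only})\le\mathbb E\prod_{i=1}^N\Phi(s_i)+2^{-N}. \tag{6}$$

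*(b) Fix $\tau\in(0,1)$, and suppose that $\max_is_i^2\le\frac12(1-\tau)\log N$ with probability tending to one as $N\to\infty$. Then reversing the returns of one uniformly chosen stock changes the law of $y$ by $o(1)$ in total variation.*

*Proof.* Condition on the $m_i$ and $\delta_i$. The density of $y$ is $q(y)\exp(\sum_it_i)$, where $t_i=\langle y_i,m_i\rangle/\delta_i^2$ and $q=\prod_iq_i(y_i)$ with each $q_i$ even.

Let $A$ be the set of data for which the portfolio is long only. Then $A=-A$, and the $2^{N-1}$ sets $DA$, with $D$ taken modulo $\pm I$, are disjoint. Hence

$$\mathbb P(A)=\int_Aq\cosh\Big(\sum_it_i\Big)\le\int_Aq\cosh\Big(\sum_i|t_i|\Big)\le2^{1-N}\int q\cosh\Big(\sum_i|t_i|\Big).$$

Since $\frac12\int q_ie^{\pm|t_i|}=\Phi(\pm s_i)$, the right side equals $\prod_i\Phi(s_i)+\prod_i\Phi(-s_i)$. This proves (a).

Part (b) is a standard sparse detection argument (see Ingster and Suslina (2003)). The likelihood ratio is $L=N^{-1}\sum_iL_i$, where the $L_i=e^{-2t_i}$ are independent, $\mathbb EL_i=1$, and $\mathbb EL_i^p=e^{2p(p-1)s_i^2}$. For $1<p\le2$, the inequality of von Bahr and Esseen (1965) gives

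$$\mathbb E|L-1|^p\le2N^{-p}\sum_i\mathbb E|L_i-1|^p\le CN^{(p-1)(p(1-\tau)-1)}$$

when the bound on the $s_i$ holds. This tends to zero for $p$ close to 1. ∎

Part (b) applies to every construction. One that is reliably long only at such short windows will also go long a randomly chosen stock whose beta has been reversed.

The bound in (a) is attained in the sector model

$$r_i(t)=\mu_i+\beta_i\varphi_k(t)+\delta_i\varepsilon_i(t),\qquad i\in I_k. \tag{7}$$

Here the factors have mean zero and variance one. The noise variables are independent and identically distributed, have mean zero and variance one, and are independent of the factors. We assume that $\beta_i,\delta_i\in[\gamma,1/\gamma]$ and $|I_k|\ge\gamma N$. When all $\varphi_k$ equal one factor $\varphi$, we call (7) the *spike model*.

**Corollary 2.3.** *In (7), let the factors and noise be jointly Gaussian and independent and identically distributed over time, with factor correlations at least $\gamma$. Put*

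$$W_*=\max_k\mathbb E\max_{i\in I_k}\delta_i\varepsilon_i(1)/\beta_i.$$

*For each $\eta>0$ there is $C$ such that the following holds for large $N$. If $\sqrt T\le W_*-C$, no sign-symmetric construction is long only with probability above $\eta$. If $\sqrt T\ge W_*+C$, HPCA is long only with probability at least $1-\eta$, and in the spike model so is vanilla PCA.*

*Proof.* Let $k$ attain the maximum. The expectation in (6) is at most the probability that $\max_{i\in I_k}\delta_i\varepsilon_i(1)/\beta_i$ is smaller than an independent $\chi_n$ variable. Both variables have bounded variance, so Chebyshev's inequality gives the first claim.

The operator $X_k^\circ$ is the sum of a rank-one operator with norm of order $\sqrt N$ and an operator with norm at most 1. Thus the sector gap has order $N$, and $|f_k^\circ-\varphi_k|=O(N^{-1/2})$ in $L^2$. It follows that $\ell_i=\beta_i/\sigma_i+O(N^{-1/2})$ uniformly in $i$, and that

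$$\max_kW(I_k)=W_*+O\big(\sqrt{\log N/N}\big).$$

Theorem 2.1(b) now applies with a smaller $\gamma$. In the spike model the same argument applies to the whole market. Its width is $W_*+O(1)$, because each of the $M$ sector maxima has bounded variance. ∎

Here $W_*^2$ has order $\log N$, and for identical stocks $W_*^2\sim2(\delta/\beta)^2\log N$.

**2.4. Power-law tails.** Individual stock returns have a tail index near 3 (Plerou et al. (1999)). With such tails a single day can reverse the sign of a weight, and the critical window is much longer.

**Theorem 2.4.** *In the spike model, suppose that the noise has a bounded density and*

$$\mathbb P(\varepsilon>z)\sim\mathbb P(\varepsilon<-z)\sim c_0z^{-\alpha}\qquad(z\to\infty),$$

*where $\alpha>2$ and $c_0>0$. Let the $\varphi(t)$ be independent and identically distributed with $\mathbb E|\varphi|^\alpha<\infty$. The laws of $\varepsilon$ and $\varphi$ are fixed. If $N,T\to\infty$ and*

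$$c_0\,\mathbb E|\varphi|^\alpha\;T^{1-\alpha}\sum_{i=1}^N(\delta_i/\beta_i)^\alpha\longrightarrow\Lambda\in[0,\infty], \tag{8}$$

*then $\mathbb P(\text{long only})\to e^{-\Lambda}$ for both vanilla PCA and HPCA.*

*Proof.* See Appendix B. ∎

For $\alpha=3$ the critical window has order $\sqrt N$.

## 3. Portfolios from the hierarchical tensor

The tensor of Avellaneda et al. (2022, equation (28)) has one slice for each sector. In slice $k$, the stocks of sector $k$ keep their standardized returns, and every other stock is replaced by the factor of its own sector. The vector $u$ is the first stock-mode vector of the multilinear singular value decomposition.

Equivalently, for $i\in I_k$ put

$$z_i=(f_k,\dots,f_k,x_i,f_k,\dots,f_k)\in H^M,$$

with $x_i$ in position $k$. Then $u$ is the top left singular vector of the matrix $Z$ with rows $z_i$.

**3.1. The margin.** Let $w=(w_1,\dots,w_M)$ be the unit top right singular vector of $Z$. Up to a common positive multiple,

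$$u_i=\langle x_i,w_k\rangle+\Big\langle f_k,\sum_{l\ne k}w_l\Big\rangle,\qquad i\in I_k. \tag{9}$$

The entry in (2) is linear in $x_i$, so half of all possible return series produce a negative entry. The entry in (9) is affine in $x_i$. If its constant term exceeds $|w_k|$, then no return series produces a negative entry. We therefore define the *margin*

$$\mathfrak m=\max_{\pm}\ \min_k\Big\{\pm\Big\langle f_k,\sum_{l\ne k}w_l\Big\rangle-|w_k|\Big\}. \tag{10}$$

To interpret it, suppose that the $w_k$ all coincide. The margin is then positive exactly when every sector factor has correlation above $1/(M-1)$ with their common direction, suitably oriented.

**Proposition 3.1.** *Consider any data for which the sector factors are defined.*

*(a) If $ZZ^*$ has a positive gap and $\mathfrak m>0$, the tensor eigenportfolio is long only.*

*(b) If $\nu=(M-2)\min_{k,l}\langle f_k,f_l\rangle-2>0$, then $ZZ^*$ has gap at least $\nu^2N/M$, and $\mathfrak m\ge\nu/\sqrt M$.*

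*Proof.* Part (a) follows from (9) and $|x_i|=1$.

For (b), let $z$ be the row that an arbitrary unit vector $x$ would have as a member of sector $k$. Then

$$\langle z,z_j\rangle=\begin{cases}\langle x,x_j\rangle+M-1,&j\in I_k,\\ \langle x,f_l\rangle+\langle f_k,x_j\rangle+(M-2)\langle f_k,f_l\rangle,&j\in I_l,\ l\ne k.\end{cases}$$

Both expressions are at least $\nu$. In particular $A=ZZ^*$ has entries in $[\nu,M]$, so its top eigenvector $u$ is positive and $\lambda_1(A)\ge\nu N$. By interlacing and the monotonicity of the Perron root,

$$\lambda_2(A)\le\lambda_1(A-\nu\mathbf 1\mathbf 1^*)\le(1-\nu/M)\lambda_1(A).$$

This gives the gap. Next, $w=\sum_ju_jz_j/|\sum_ju_jz_j|$, and the denominator is at most $\sqrt M\sum_ju_j$. Thus $\langle z,w\rangle\ge\nu/\sqrt M$. Minimizing over $x$ and $k$ bounds the margin. ∎

With eleven sectors, the portfolio is therefore long only whenever the sector factors have correlations above $2/9$, whatever the individual stocks do.

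*Remark 3.1.* The constant $2/(M-2)$ cannot be replaced by one below $1/(M-1)$. Take unit vectors $e_1,\dots,e_M$ with mutual inner products $\theta\in[0,1/(M-1))$. Fill sector $k$ with many copies of $e_k$, add one stock $-e_1$ to sector 2, and make sector 1 much larger than the others. Then $w$ approaches $(e_1,\dots,e_1)/\sqrt M$. The entry (9) of the added stock approaches $((M-1)\theta-1)/\sqrt M<0$.

**3.2. A window independent of the number of stocks.** The margin depends only on aggregates, so it can be estimated without estimating every stock accurately.

**Condition 3.1.** *The population parameters satisfy the following.*

1. *$\gamma\le\sigma_i\le1/\gamma$ for all $i$.*
2. *Each sector correlation matrix has gap at least $\gamma N$, and $\sum_{i\in I_k}\langle x_i^\circ,f_k^\circ\rangle/\sigma_i\ge\gamma N$ for all $k$.*
3. *$Z^\circ(Z^\circ)^*$ has gap at least $\gamma N$.*

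Individual stocks may have negative loadings. If the population sector factors have correlations at least $2/(M-2)+\gamma$, then Proposition 3.1 supplies both item 3 and the bound $\mathfrak m^\circ\ge\gamma$, after $\gamma$ is decreased.

**Theorem 3.2.** *Assume Condition 3.1. The positive constants $\tau,c,C$ below depend only on $\gamma$ and $M$, and on $K,p,\eta$ where these appear.*

*(a) Suppose that $\mathfrak m^\circ\ge\gamma$ and that all $h_i>0$ almost surely. Put $d_i=|\sigma_i/h_i-1|$. For all $N$ and $T$, and any dependence across stocks and days, the tensor eigenportfolio satisfies*

$$\mathbb P(\text{not long only})\le\frac C{N^2}\sum_{i,j}\mathbb P\big(|\widehat\rho_{ij}-\rho_{ij}|>\tau\big)+\frac CN\sum_i\mathbb E\big[d_i\mathbf 1_{d_i>\tau}\big]. \tag{11}$$

*(b) Suppose in addition that the $r(t)$ are independent and identically distributed, that $T\ge4$, and that each $x_i^\circ$ has a density bounded by $K$. If $\mathbb E|x_i^\circ|^p\le K$ for all $i$ and some $p>2$, the right side of (11) is at most $CT^{1-p/2}$. If $\mathbb E\exp((x_i^\circ)^2/K)\le2$ for all $i$, it is at most $Ce^{-cT}$.*

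*(c) Suppose instead that $\mathfrak m^\circ\le-\gamma$, that the $r(t)$ are independent, identically distributed, and Gaussian, and that each sector satisfies Condition 2.1. If $C\le\sqrt T\le\min_kW(I_k)/C$, the tensor eigenportfolio is long only with probability at most $\eta$.*

*Proof.* See Appendix C. ∎

Both terms in (11) are averages over stocks, which is why the bounds in (b) do not grow with $N$.

By the computation in the proof of Corollary 2.3, part (b) applies for large $N$ to the model of that corollary when the factor correlations are at least $2/(M-2)+\gamma$. It also applies to the model of Theorem 2.4 when $M\ge5$. In these markets a bounded window gives the tensor any prescribed probability below one of being long only. Vanilla PCA and HPCA need at least order $\log N$ days in the first market and order $N^{1/(\alpha-1)}$ days in the second.

**3.3. Fixed windows in the spike model.** We now fix $T\ge4$ and $M\ge4$, and let $N\to\infty$ in the spike model with Gaussian noise. Suppose that $|I_k|/N\to p_k$. Suppose also that the pairs $(\beta_i,\delta_i)$ are drawn independently of each other and of everything else, from one fixed law on $[\gamma,1/\gamma]^2$ for each sector.

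We condition on the factor path, which may be any nonconstant sequence. Write its demeaned version as $sv$, with $|v|=1$, so that $s^2/n$ is the realized variance of the factor. Let $c_i=\langle x_i,v\rangle$ be the sample correlation of stock $i$ with the factor.

**Theorem 3.3.** *In this setting the following limits hold in probability, with $o(1)$ uniform in $i$.*

*(a) For vanilla PCA and HPCA, $u$ can be scaled so that $u_i=c_i+o(1)$. The fraction of stocks held short tends to $\sum_kp_k\mathbb E_k\Phi(-\beta s/\delta)>0$, where $\mathbb E_k$ averages over sector $k$.*

*(b) For the tensor, there are numbers $0<\kappa_k<1/(M-1)$ with sum 1 such that $u$ can be scaled to satisfy*

$$u_i=1-\kappa_k+\kappa_kc_i+o(1),\qquad i\in I_k. \tag{12}$$

*The portfolio is long only with probability tending to one.*

*(c) For each construction, the gross leverage $\sum_i|\pi_i|$ and the scaled idiosyncratic variance $N\sum_i\pi_i^2\delta_i^2$ have limits $\mathcal L(s)$ and $\mathcal V(s)$. They satisfy*

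$$\begin{aligned}&\text{vanilla and HPCA:}&&\mathcal L(s)\asymp1+s^{-1},&&\mathcal V(s)\asymp1+s^{-2},\\&\text{tensor:}&&\mathcal L(s)=1,&&\mathcal V(s)\asymp1.\end{aligned}$$

*The constants implied by $\asymp$ depend only on $\gamma$.*

*Proof.* See Appendix D. ∎

Let $\widehat\beta_i$ be the regression beta of stock $i$, and let $h_\varphi$ be the sample standard deviation of the factor. By (12), the tensor weights are asymptotically proportional to

$$\frac{1-\kappa_k}{h_i}+\kappa_kh_\varphi\frac{\widehat\beta_i}{h_i^2}.$$

The second term is the beta-over-variance weight of Avellaneda et al. (2022). With eleven sectors, $\kappa_k$ is below $0.1$. In this model the tensor weights are therefore mainly inverse volatilities, which agrees with the looser fit to the betas seen in the data.

*Remark 3.2.* Let the factor path be random, with $s>0$ almost surely. On a day outside the window, $\sqrt N$ times the idiosyncratic return of the portfolio converges in law to $\sqrt{\mathcal V(s)}\,g$, where $g$ is an independent standard normal variable. For the tensor, the kurtosis of this limit is bounded uniformly over all windows $T\ge4$ and all factor processes. For vanilla PCA and HPCA, its $p$th absolute moment is finite exactly when $\mathbb Es^{-p}<\infty$, so calm periods determine its tails. These statements concern the limit law and not the moments at finite $N$.

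## 4. Summary and conclusions

For Gaussian returns under Condition 2.1, the vanilla eigenportfolio becomes long only at $\sqrt T=W+O(1)$, and HPCA obeys the same rule sector by sector. In the Gaussian sector model, every sign-symmetric construction needs a window of order at least $\log N$. Power-law noise makes the requirement polynomial for vanilla PCA and HPCA in the spike model.

The hierarchical tensor avoids these requirements because its entries contain a sector term that one stock cannot offset when the margin is positive. The price is that it goes long even those stocks whose betas are negative. Theorem 2.2(b) shows that, with Gaussian noise, some price of this kind is unavoidable at sufficiently short windows.

These results agree with the ordering of the three methods reported by Avellaneda et al. (2022). We have not fitted the models to their data, and we do not address the excess returns that they observe.

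## Appendix A. Proof of Theorem 2.1

Fix a set $J$ satisfying Condition 2.1. Rescaling a stock does not change $x_i$, so we take $\sigma_i=1$. In an orthonormal basis of $H$, the demeaned data consist of $n$ independent centered Gaussian vectors with correlation matrix $\rho$. All $O_P$ bounds below are uniform in $N$, $n$, and $\rho$.

We use the following inequalities of Gordon (1985). Let $\mathcal T$ be a finite set of vectors with norm at most $R$, let $W=\mathbb E\max_{b\in\mathcal T}\langle g,b\rangle$ for a standard Gaussian vector $g$, and let $\Gamma$ be a standard Gaussian matrix with $n$ rows. Then

$$\mathbb E\min_{|a|=1}\max_{b\in\mathcal T}\langle a,\Gamma b\rangle\ge W-R\sqrt n,\qquad\mathbb E\max_{b\in\mathcal T}|\Gamma b|\le W+R\sqrt n.$$

Both functions of $\Gamma$ are $R$-Lipschitz. Take $\mathcal T=\{x_i^\circ/\ell_i:i\in J\}$ and $R=1/\gamma$. By Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,

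$$\min_{|a|=1}\max_{i\in J}\frac{\langle y_i,a\rangle}{\ell_i}\ge W(J)-\frac{\sqrt n+t}\gamma,\qquad\max_{i\in J}\frac{|y_i|}{\ell_i}\le W(J)+\frac{\sqrt n+t}\gamma. \tag{13}$$

Write $y_i=\ell_i\varphi+e_i$, where $\varphi\in H$ is the demeaned sample path of $f_J^\circ$. The residual paths $e_i$ are jointly independent of $\varphi$. Put $v=\varphi/|\varphi|$. Take $U_J^\circ$ positive, and orient $U_J$ so that $\langle U_J,U_J^\circ\rangle\ge0$.

**Lemma A.1.** *We have $|V_J-v|=O_P(n^{-1/2})$.*

*Proof.* The variable $|x_i-y_i/\sqrt n|=|1-|y_i|/\sqrt n|$ has $L^4$ norm $O(n^{-1/2})$. Also, $\langle y_i,y_j\rangle/n$ has mean $\rho_{ij}$ and variance at most $2/n$. Hence $\mathbb E(\widehat\rho_{ij}-\rho_{ij})^2\le C/n$. Summing over $i,j$ gives $\|\widehat\rho-\rho\|=O_P(N/\sqrt n)$, and the Davis–Kahan bound gives $|U_J-U_J^\circ|=O_P(n^{-1/2})$.

Let $Y_J$ have rows $y_i$. By the definition of the population factor, $Y_J^*U_J^\circ=S_J^\circ\varphi$. Since $\|X_J\|\le\sqrt N$,

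$$\Big|X_J^*U_J-\frac{S_J^\circ\varphi}{\sqrt n}\Big|\le\sqrt N\,|U_J-U_J^\circ|+\Big(\sum_{i\in J}\Big|x_i-\frac{y_i}{\sqrt n}\Big|^2\Big)^{1/2}=O_P\big(\sqrt{N/n}\big).$$

Now $X_J^*U_J=S_JV_J$, $S_J^\circ\ge\sqrt{\gamma N}$, and $\sqrt n/|\varphi|=O_P(1)$. Normalizing the two vectors proves the lemma. ∎

Fix $t$ large in terms of $\eta$ and $M$. Suppose first that $W(J)>(\sqrt n+t)/\gamma$. Applying (13) with $a=\pm V_J$ and using (2), we see that $U_J$ has entries of both signs with probability at least $1-2e^{-t^2/2}$. This case cannot occur when $\sqrt T\ge W(J)+1$.

In the remaining case, (13) gives $\max_i|y_i|/\ell_i=O_P(\sqrt n)$. Lemma A.1 then gives, uniformly in $i\in J$,

$$\frac{\langle y_i,V_J\rangle}{\ell_i}=|\varphi|+\frac{\langle e_i,v\rangle}{\ell_i}+O_P(1).$$

By independence, $(\langle e_i,v\rangle)_i$ has the law of $(x_i^\circ-\ell_if_J^\circ)_i$. The minimum of $\langle e_i,v\rangle/\ell_i$ therefore has mean $-W(J)$. Its variance is at most $\gamma^{-2}$ by the Gaussian Poincaré inequality. Since $|\varphi|=\sqrt T+O_P(1)$,

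$$\min_{i\in J}\frac{\langle y_i,V_J\rangle}{\ell_i}=\sqrt T-W(J)+O_P(1). \tag{14}$$

With our orientation, the entries of $U_J$ cannot all be negative. By (2), they have a common strict sign exactly when the left side of (14) is positive. If $\sqrt T\ge W(J)+C$, then $T\ge C^2$, so for large $C$ the top sample eigenvalue is also simple with the required probability. This proves case (a).

In case (b), the HPCA vector restricted to sector $k$ is a multiple of $U_k$. Applying the result just proved to the sector of largest width gives the second line of (4). If $\sqrt T\ge W+C$, all the $U_k$ are positive with probability at least $1-\eta/2$. By Lemma A.1,

$$\langle V_k,V_l\rangle=\langle f_k^\circ,f_l^\circ\rangle+O_P(n^{-1/2}).$$

For large $C$ these inner products are all positive with probability at least $1-\eta/2$. The top eigenvector of $G$ is then positive, which gives the first line of (4). ∎

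## Appendix B. Proof of Theorem 2.4

Write $\varepsilon_i\in\mathbb R^T$ for the noise series of stock $i$. We need a weighted form of the single large jump principle (see Nagaev (1979)).

**Lemma B.1.** *Fix $b\in(0,1)$. Uniformly over $a\in\mathbb R^T$ with $|a|\le2$ and over $z\in[b\sqrt T,\sqrt T/b]$,*

$$\mathbb P(\langle\varepsilon_i,a\rangle<-z)=(c_0+o(1))\,z^{-\alpha}\sum_t|a_t|^\alpha+O(T^{-\alpha}).$$

*Proof.* Put $q=z^{-\alpha}\sum_t|a_t|^\alpha$, which tends to zero, and fix $0<\zeta<1/(4\alpha)$. If the sum is below $-z$, then one of three events occurs.

1. Some term is below $-(1-\zeta)z$. This has probability at most $(c_0+o(1))(1-\zeta)^{-\alpha}q$.
2. Two terms exceed $\zeta^2z$ in modulus. This has probability $O(q^2)$.
3. The terms of modulus at most $\zeta^2z$ sum to less than $-\zeta z$.

The truncated sum in the third event has mean $O(1/z)$ and variance at most 4. For independent centered terms bounded by $B$ with total variance at most $V$, Bennett's inequality bounds the probability of a one-sided deviation $d$ by $(eV/(Bd))^{d/B}$. With $B=2\zeta^2z$ and $d=\zeta z/2$, this is $O(T^{-1/(4\zeta)})=o(T^{-\alpha})$.

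For the lower bound, consider for each $t$ the event that term $t$ is below $-(1+\zeta)z$ and the other terms sum to at most $\zeta z$. By the inequalities of Chebyshev and Bonferroni, the union has probability at least $(c_0+o(1))(1+\zeta)^{-\alpha}q$. Now let $\zeta\to0$. ∎

Write the demeaned factor path as $sv$ with $|v|=1$. By the strong law of large numbers, we may condition on a path for which

$$s/\sqrt T\to1,\qquad T^{\alpha/2-1}\sum_t|v_t|^\alpha\to\mathbb E|\varphi|^\alpha. \tag{15}$$

Let $J$ be the whole market or a sector, and put $\omega=T^{-1}+N^{-1/2}$.

*Step 1: the factor path is estimated accurately.* Let $Q$ be the projection onto the orthogonal complement of $v$ in $H$. Truncating $\varepsilon^2$ at a large constant and applying Chebyshev's inequality gives $\mathbb P(|\varepsilon_i|^2<T/2)\le C/T$. Since $\mathbb E|(I-Q)\varepsilon_i|^2=2$, it follows that $\mathbb P(|Q\varepsilon_i|^2<T/4)\le C/T$.

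For a unit vector $a$ in the range of $Q$,

$$\langle x_i,a\rangle^2\le\frac{\langle\varepsilon_i,a\rangle^2}{|Q\varepsilon_i|^2}\le1,$$

so $\mathbb E\langle x_i,a\rangle^2\le C/T$. The matrices $Qx_ix_i^*Q$ are independent and have Frobenius norm at most 1. Their centered sum therefore has Frobenius norm $O_P(\sqrt N)$. Thus $\|X_JQ\|^2=O_P(N\omega)$.

Also, $\langle x_i,v\rangle-\beta_i/\sigma_i\to0$ in $L^1$, at a rate independent of $i$. Hence $|X_Jv|^2\ge cN$ with probability tending to one. Since $X_J=X_Jvv^*+X_JQ$, the gap of $X_J^*X_J$ then has order $N$. Using $S_JQV_J=QX_J^*U_J$ and orienting $V_J$ toward $v$, we obtain

$$|V_J-v|^2=O_P(\omega).$$

With probability tending to one, each $U_J$ has some positive entries and all $\langle V_k,V_l\rangle$ are positive. On that event, either portfolio is long only exactly when $\langle y_i,V_J\rangle>0$ for every $i$. Here $J$ is the whole market for vanilla PCA and the sector of $i$ for HPCA.

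*Step 2: removing a stock does not change its sign.* We use the leave-one-out method, as in Abbe et al. (2020). Let $\lambda$ be the top eigenvalue of $X_J^*X_J$. Let $(\lambda^{(i)},V^{(i)})$ be the top eigenpair of $X_J^*X_J-x_ix_i^*$, with $V^{(i)}$ oriented toward $v$.

With probability tending to one, the gap gives $|V^{(i)}-V_J|\le C/N$ for all $i\in J$. The two eigenvalue equations imply

$$(\lambda-\lambda^{(i)})\langle V_J,V^{(i)}\rangle=\langle x_i,V_J\rangle\langle x_i,V^{(i)}\rangle.$$

The left side is nonnegative. If it vanishes, then $\lambda=\lambda^{(i)}$, and simplicity of $\lambda$ gives $V^{(i)}=V_J$. So $\langle y_i,V_J\rangle$ and $\langle y_i,V^{(i)}\rangle$ have the same sign.

Put $R=\log\min(N,T)$, and let $E_i$ be the event $|V^{(i)}-v|^2\le R\omega$. Both $E_i$ and $V^{(i)}$ are independent of $\varepsilon_i$, and $\mathbb P(\bigcap_iE_i)\to1$. Since $R\omega\to0$, on $E_i$ we have

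$$\frac{\langle y_i,V^{(i)}\rangle}{\delta_i}=\Big(\frac{\beta_i}{\delta_i}+o(1)\Big)\sqrt T+\langle\varepsilon_i,v\rangle+\langle\varepsilon_i,V^{(i)}-v\rangle. \tag{16}$$

*Step 3: counting negative entries.* Let $\mathcal I$ be any set of $O(T^{\alpha-1})$ stocks, and fix a small $b>0$. By Lemma B.1, applied to both tails,

$$\sum_{i\in\mathcal I}\mathbb P\big(E_i,\ |\langle\varepsilon_i,V^{(i)}-v\rangle|>b\sqrt T\big)\le C|\mathcal I|\big((R\omega/T)^{\alpha/2}+T^{-\alpha}\big)\to0.$$

For the part of $\omega$ equal to $N^{-1/2}$, this uses $|\mathcal I|\le CN^{1/2}T^{(\alpha-1)/2}$ and $\alpha>2$.

Let $\Lambda_{\mathcal I}$ be the left side of (8) with the sum restricted to $\mathcal I$. For either choice of sign, the events

$$\langle\varepsilon_i,v\rangle<-(\beta_i/\delta_i\pm2b)\sqrt T,\qquad i\in\mathcal I,$$

are independent. By Lemma B.1 and (15), their probabilities tend to zero uniformly and sum to $(1+O(b)+o(1))\Lambda_{\mathcal I}$. Using (16) and letting $b\to0$, we find that all entries in $\mathcal I$ are positive with probability $e^{-\Lambda_{\mathcal I}}+o(1)$.

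If $\Lambda<\infty$, then $N=O(T^{\alpha-1})$, and we take $\mathcal I$ to be all the stocks. If $\Lambda=\infty$, we choose $\mathcal I$ so that $\Lambda_{\mathcal I}$ converges to an arbitrarily large constant. ∎

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *Assume Condition 3.1, and let $\tau$ be sufficiently small in terms of $\gamma$ and $M$. If*

$$\|\widehat\rho-\rho\|\le2\tau N\qquad\text{and}\qquad\sum_id_i\le2\tau N, \tag{17}$$

*then the sample sector factors are defined, $ZZ^*$ has a positive gap, and $|\mathfrak m-\mathfrak m^\circ|\le\gamma/2$.*

*Proof.* The margin depends on the vectors only through their inner products. We may therefore take $x_i$ and $x_i^\circ$ to be the rows of $X=\widehat\rho^{1/2}$ and $X^\circ=\rho^{1/2}$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ (Bhatia (1997), Theorem X.1.1). Thus $\|X-X^\circ\|\le\sqrt{2\tau N}$.

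Both matrices have norm at most $\sqrt N$, so

$$\|X_k^*X_k-(X_k^\circ)^*X_k^\circ\|\le C\sqrt\tau\,N.$$

For small $\tau$, the top eigenvalue of $X_k^*X_k$ is simple, and $|V_k-f_k^\circ|\le C\sqrt\tau$ for one choice of sign. For that choice,

$$\Big|\sum_{i\in I_k}\frac{\langle x_i,V_k\rangle}{h_i}-\sum_{i\in I_k}\frac{\langle x_i^\circ,f_k^\circ\rangle}{\sigma_i}\Big|\le\frac1\gamma\sum_id_i+\frac{\sqrt N}\gamma\,|X_kV_k-X_k^\circ f_k^\circ|\le C\sqrt\tau\,N.$$

The first sum on the left is then positive, so $f_k=V_k$.

Each of the $M^2$ blocks of $Z$ is either $X_k$ or $\mathbf 1f_k^*$. Hence $\|Z-Z^\circ\|\le C\sqrt{\tau N}$, while both matrices have norm at most $\sqrt{MN}$. By item 3 of Condition 3.1, the sample gap is positive and $|w-w^\circ|\le C\sqrt\tau$ for one choice of sign. Finally, (10) is a Lipschitz function of the unit vectors $f_k$ and $w$. ∎

*Part (a).* Let $B$ be the number of pairs $(i,j)$ with $|\widehat\rho_{ij}-\rho_{ij}|>\tau$. Then

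$$\|\widehat\rho-\rho\|^2\le\tau^2N^2+4B,\qquad\sum_id_i\le\tau N+\sum_id_i\mathbf 1_{d_i>\tau}.$$

By Markov's inequality, the probability that (17) fails is at most the right side of (11). When (17) holds, $\mathfrak m\ge\gamma/2$, and Proposition 3.1(a) applies.

*Part (b).* Standardize the returns so that $\mu_i=0$ and $\sigma_i=1$. Each of the events $|\widehat\rho_{ij}-\rho_{ij}|>\tau$ and $d_i>\tau$ forces a deviation of fixed size in the sample mean of one of $r_i$, $r_j$, $r_i^2$, $r_j^2$, or $r_ir_j$.

These variables have bounded moments of order $p/2$. Such a deviation therefore has probability at most $CT^{1-p/2}$, by the von Bahr–Esseen inequality for $p\le4$ and the Fuk–Nagaev inequality for $p>4$ (Nagaev (1979)). Under the exponential moment assumption the variables are subexponential, and Bernstein's inequality gives $Ce^{-cT}$.

It remains to control very small values of $h_i$. Put $q=\lfloor T/2\rfloor\ge2$. Then

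$$|y_i|^2\ge\frac12\sum_{j\le q}\big(r_i(2j)-r_i(2j-1)\big)^2.$$

The differences are independent and have densities bounded by $K$. The formula for the volume of a ball in $\mathbb R^q$ gives $\mathbb P(h_i\le a)\le(C_1a)^q$, where we may take $C_1\ge1$. With $a_0=1/(2C_1)$, integration gives $\mathbb E[h_i^{-1}\mathbf 1_{h_i\le a_0}]\le C2^{-q}$. On the event $h_i>a_0$, $d_i$ is bounded. Hence

$$\mathbb E[d_i\mathbf 1_{d_i>\tau}]\le C\,\mathbb P(d_i>\tau)+C2^{-q}.$$

*Part (c).* The estimates just proved for the event (17) do not use the sign of $\mathfrak m^\circ$. For large $C$ they give $\mathfrak m\le-\gamma/2$ with probability at least $1-\eta/2$.

Now divide the first bound in (13) by the second. For large $C$, the following holds with probability at least $1-\eta/2$: for every sector $k$ and every unit vector $a\in H$, some $i\in I_k$ has $\langle x_i,a\rangle\ge1-\gamma/4$.

On both events, take either orientation of $w$. By (10), some sector $k$ has

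$$\Big\langle f_k,\sum_{l\ne k}w_l\Big\rangle-|w_k|\le-\gamma/2.$$

Choose a stock of that sector with $\langle x_i,w_k\rangle\le-(1-\gamma/4)|w_k|$. Its entry (9) is at most $-\gamma/4$. Since this holds for both orientations, $u$ has entries of both signs. ∎

## Appendix D. Proof of Theorem 3.3

A generic stock has $y=\beta sv+\delta g$, where $g$ is standard Gaussian in $H$. Put $x=y/|y|$ and $c=\langle x,v\rangle$. Let $\mathbb E_k$ average over the parameters and noise of sector $k$, and let $\mathbb E=\sum_kp_k\mathbb E_k$.

Since $n\ge3$, we have $\mathbb E|y|^{-2}<\infty$. Reflection in the hyperplane $v^\perp$ shows that $\mathbb E_kc>0$ and $\mathbb E_k[c/|y|]>0$.

*Part (a).* We use rotational symmetry, as in the theory of spatial sign covariance matrices (Marden (1999)). The matrix $\mathbb E_kxx^*$ has trace 1, has eigenvalue $\mathbb E_kc^2$ on $v$, and is a multiple of the identity on $v^\perp$.

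The variable $c^2$ is an increasing function of $\langle y,v\rangle^2/\delta^2$, with the other coordinates of $y/\delta$ held fixed. That variable is noncentral $\chi_1^2$, which is stochastically larger than central $\chi_1^2$. Hence $\mathbb E_kc^2>1/n$, and $v$ is the unique top eigenvector up to sign.

By the law of large numbers, $V_J\to\pm v$ for each sector and for the whole market. Because $\mathbb E_k[c/|y|]>0$, the sign convention gives $f_J\to v$. Formula (2) proves the claim for vanilla PCA.

For HPCA, $G_{kl}=S_kS_l(1+o(1))$, so $a_k$ is proportional to $S_k(1+o(1))$, and (2) again gives the claim. In both cases the normalizing sum is positive with probability tending to one. Finally, $c$ has no atom at zero, and it is negative with conditional probability $\Phi(-\beta s/\delta)$.

*Part (b).* For a stock of sector $k$, let $\zeta\in\mathbb R^M$ have entry $c$ in position $k$ and 1 elsewhere. Since $f_k\to v$, the matrix $Z^*Z/N$ converges. By symmetry, its limit preserves the subspace $\mathbb R^M\otimes v$. It acts there as $A=\mathbb E\zeta\zeta^*$, and it has norm at most 1 on the orthogonal complement.

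The entries of $A$ are positive, and its top eigenvalue satisfies

$$\lambda\ge\frac{\mathbb E(M-1+c)^2}M\ge\frac{(M-1)^2}M>1.$$

Let $\kappa$ be the Perron vector of $A$, normalized to have sum 1. Then, up to sign, $w$ converges to the unit multiple of $\kappa\otimes v$, and (9) gives (12).

Put $u=\langle\zeta,\kappa\rangle=1-\kappa_k+\kappa_kc$. Since $|u|\le1$, we have $\lambda\kappa_l=\mathbb E[\zeta_lu]\le1$. Thus $\kappa_l\le M/(M-1)^2<1/2$, and so $u>0$. It follows that $\lambda\kappa_l\le\mathbb Eu$.

Summing the eigenvalue equations gives

$$\lambda=(M-1)\mathbb Eu+\mathbb E[uc]>(M-1)\mathbb Eu,$$

because $\mathbb E_k[uc]=(1-\kappa_k)\mathbb E_kc+\kappa_k\mathbb E_kc^2>0$. Hence $\kappa_l<1/(M-1)$ and $1/3<u\le1$. The error in (12) is uniform in $i$, so the portfolio is long only with probability tending to one.

*Part (c).* Let $u$ denote the limiting entry from (a) or (b). Since $h_i=|y_i|/\sqrt n$, the law of large numbers gives

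$$\mathcal L(s)=\frac{\mathbb E[|u|/|y|]}{\mathbb E[u/|y|]},\qquad\mathcal V(s)=\frac{\mathbb E[\delta^2u^2/|y|^2]}{(\mathbb E[u/|y|])^2}. \tag{18}$$

Fix $(\beta,\delta)$, and put $m=\beta s/\delta$, $Y=y/\delta$, $Y_1=\langle Y,v\rangle$, and $R^2=n+m^2$. Let $P$ be Poisson with mean $m^2/2$. The Poisson mixture representation of the noncentral chi-square law gives the standard identities

$$\mathbb E\frac1{|Y|^2}=\mathbb E\frac1{n-2+2P},\qquad\mathbb E\frac{Y_1}{|Y|^2}=\mathbb E\frac m{n+2P},$$

$$\mathbb E\frac{Y_1^2}{|Y|^4}=\mathbb E\frac{1+2P}{(n+2P)(n-2+2P)}.$$

For $n\ge3$, we have $n-2+2P\asymp n+2P$. For each fixed $j$, Jensen's inequality and the Poisson lower tail bound give $\mathbb E(n+2P)^{-j}\asymp R^{-2j}$. The three expectations therefore have orders $R^{-2}$, $mR^{-2}$, and $(1+m^2)R^{-4}$, with absolute constants. For the last of these, the upper bound uses the Cauchy–Schwarz inequality, and the lower bound uses that $1+2P\asymp1+m^2$ with probability bounded below.

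Jensen's inequality now gives $\mathbb E|Y|^{-1}\asymp R^{-1}$ and $\mathbb E[|Y_1|/|Y|^2]\le C(1+m)R^{-2}$. The matching lower bound holds because, with probability bounded below, $|Y_1|\ge1+m$ and $|Y|^2\le CR^2$.

Finally, $m\asymp s$ and $\delta\asymp1$, with constants depending only on $\gamma$. Substituting $u=c=Y_1/|Y|$ in (18) gives the estimates for vanilla PCA and HPCA. Using $1/3<u\le1$ gives those for the tensor. ∎
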